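# Optimal N-term Approximation by the Easy Path Wavelet Transform with Explicit Path Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Easy Path Wavelet Transform (EPWT) applies a univariate filter bank along paths through the pixels of an image. For piecewise Hölder smooth functions of order $\alpha>1$, the optimal squared $N$-term error $N^{-\alpha}$ has been known only for an idealized transform and under hypotheses on the paths. We prove estimates for the actual transform, with any finite orthogonal filter that has at least $\lceil\alpha\rceil$ vanishing moments, and we construct the paths. For Lipschitz regions, local paths that depend only on the regions and the grid give the error $\mathcal O(N^{-\min\{\alpha,3\}})$, uniformly in the resolution. For a class of regions with fractal boundaries of dimension $s$, the same holds with $4/s-1$ in place of $3$. For Daubechies filters of order at least two, no local paths achieve an exponent above $3$ uniformly in the resolution. For regions composed of smooth patches and every $\alpha\ge1$, paths that also depend on $N$ and need not be local give the error $\mathcal O(N^{-\alpha}+2^{-J})$ on a $2^J\times2^J$ grid. The term $2^{-J}$ disappears if the function is sampled at suitable nodes instead of the grid.

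**Key words.** wavelet transform along pathways, $N$-term approximation, piecewise smooth functions, saturation

**AMS Subject classifications.** 41A25, 42C40, 65T60, 68U10

## 1 Introduction

A jump of a bivariate function along a curve limits the squared $N$-term error of tensor product wavelets to the order $N^{-1}$, however smooth the function is elsewhere. Curvelets [4] and shearlets [6] reach $N^{-2}(\log N)^3$ for piecewise $C^2$ functions with $C^2$ edges. Bandelets [13] adapt to the geometry and reach $N^{-\alpha}$ if the pieces and the edges are Hölder smooth of order $\alpha$. The exponent $\alpha$ is the natural benchmark, since no fixed orthonormal basis does better on a Hölder ball [10].

The Easy Path Wavelet Transform (EPWT) of Plonka [14] keeps a fixed univariate filter bank and adapts only the order in which the data are read. At each level the remaining pixels are arranged in a path vector, and one step of the wavelet transform is applied along it. Related transforms for scattered data are studied in [7, 17], and Budinich [3] uses paths that are determined by a segmentation alone. Plonka, Tenorth and Iske [16] proved the estimate

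$$\|F^{2J}-F^{2J}_N\|_2^2\le C\,N^{-\alpha}\tag{1.1}$$

for the Haar filter and $0<\alpha\le1$. Here $F^{2J}$ represents $2^{2J}$ samples of $F$, the function $F_N^{2J}$ is its $N$-term approximation, and $C$ is independent of $J$.

For $\alpha>1$, the closest earlier result is Theorem 4.1 of Plonka, Iske and Tenorth [15]. It gives (1.1) for an idealized transform, which resamples polyharmonic spline interpolants along smooth curves at every level. The curves are assumed to satisfy a region condition, a diameter condition and a path smoothness condition, and a stability property of the interpolants is assumed as well [15, (3.8)]. Moreover, an argument of Mirebeau in [15, Section 3.2] shows that the smoothness condition cannot be met by curves that pass through the pixels. To our knowledge, (1.1) has not been proved for the actual EPWT for any $\alpha>1$.

In this paper we remove these hypotheses. We work with an orthogonal filter that has at least $\lceil\alpha\rceil$ vanishing moments, and we obtain three results.

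1. *Local paths.* For Lipschitz regions we construct path vectors that satisfy the region and diameter conditions and give (1.1) for all $\alpha\le3$ (Theorem 4.1). For $\alpha>3$ they give $N^{-3}$, and they give (1.1) once $N\ge C2^J$. The edges need not be smooth. For regions whose boundaries have dimension at most $s$ and satisfy two mild further conditions, (1.1) holds for $\alpha\le4/s-1$.

2. *Saturation.* Suppose that the filter is not a multiple of a rational vector, as is the case for all Daubechies filters of order at least two. Then no exponent above $3$ can hold uniformly in $J$ under the diameter condition, even for a linear function and for paths that depend on $F$ and $N$ (Theorem 4.4). Thus (1.1) is false for the actual EPWT with these filters and local paths when $\alpha>3$.

3. *Arbitrary order.* For regions composed of smooth patches and every $\alpha\ge1$, we construct path vectors with the error $C(N^{-\alpha}+2^{-J})$ (Theorem 5.4). They depend on $N$ and are not required to be local. If the samples are taken at suitable nodes instead of the pixels, the error is at most $CN^{-\alpha}$ for all $N$ and $J$ (Theorem 5.3).

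As in [15, 16], the paths are side information and are not counted in $N$. Unlike [15], we do not treat biorthogonal filters or arbitrary quasi-uniform sample sets.

It is known that straight paths produce small coefficients [7], and snake-like paths are recommended in [15]. Two obstacles stand between this observation and an estimate over all levels. The decimated points must again lie on straight lines, and an asymmetric filter shifts the data differently on the forward and backward parts of a snake. We overcome both by using two interleaved lattices, one always traversed forwards and the other always backwards. The turns are confined to a thin layer along the edges. For the third result we replace turns by a spiral. A spiral on an annulus, suggested by Mirebeau, appears in [15] as an example for the highest level. We adapt the spiral to general regions by means of the Box–Muller map [2], and we reorder the data only once.

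Section 2 fixes the function model and the algorithm. In Section 3 we construct the local paths and estimate the wavelet coefficients. Section 4 contains the upper and lower bounds for local paths, and Section 5 treats approximation of arbitrary order.

## 2 The Function Model and the EPWT

### 2.1 The Function Model

Let $\Omega_1,\dots,\Omega_K$ be a partition of $[0,1)^2$ into Borel sets, called regions. Let $\alpha>0$ and $m:=\lceil\alpha\rceil$. The space $C^\alpha(\mathbb R^2)$ consists of the functions with bounded derivatives up to order $m-1$ whose derivatives of order $m-1$ are Hölder continuous with exponent $\alpha-m+1$. We consider the class

$$\mathcal F^\alpha:=\Big\{F=\sum_{i=1}^KF_i\,\chi_{\Omega_i}:\ \|F_i\|_{C^\alpha(\mathbb R^2)}\le1\Big\}.$$

Hölder smooth functions on Lipschitz domains extend to the plane, so for Lipschitz regions it is no restriction that the $F_i$ are defined on $\mathbb R^2$. The Taylor polynomial $T$ of $F_i$ at $y$, of degree less than $m$, satisfies

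$$|F_i(x)-T(x)|\le C|x-y|^\alpha.\tag{2.1}$$

Throughout, $C$ and $c$ denote positive constants that may depend on $\alpha$, the filter and the partition, but not on $F$, $J$, $N$ or the level.

Let $E:=\bigcup_i\partial\Omega_i$ be the edge set. It contains the boundary of the square. We put $\delta(x):=\operatorname{dist}(x,E)$ for $x\in[0,1)^2$ and $\delta(x):=0$ otherwise. The function $\delta$ is 1-Lipschitz. For $x\in\Omega_i$ we have $\delta(x)=\operatorname{dist}(x,\partial\Omega_i)$, and the open disk of radius $\delta(x)$ about $x$ lies in $\Omega_i$. For $U\subset\mathbb R^2$, we write $|U|$ for its area and $U_t$ for its closed $t$-neighborhood.

Let $1\le s<2$. We call the partition *$s$-regular* if there is a constant $A\ge2$ with the following properties.

**(G1)** $|E_t|\le A\,t^{2-s}$ for $0<t\le1$.

**(G2)** Each $\partial\Omega_i$ has at most $A$ connected components.

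**(G3)** For $w\in\partial\Omega_i$ and $0<t\le1/A$ there is $y\in\Omega_i$ with $|y-w|\le At$ and $\delta(y)\ge t$.

Partitions into Lipschitz domains are 1-regular. A Koch snowflake inside the square and its complement form an $s$-regular partition with $s=\log4/\log3$.

### 2.2 The EPWT Algorithm

Let $(h_u)_{u=0}^{L-1}$ be a real filter of even length $L$, and put $g_u:=(-1)^uh_{L-1-u}$. We assume throughout that

$$\sum_uh_u=\sqrt2,\qquad\sum_uh_uh_{u+2k}=\delta_{k,0}\quad(k\in\mathbb Z),\qquad\sum_ug_uu^k=0\quad(0\le k<m).\tag{2.2}$$

The Daubechies filters of order at least $m$ satisfy (2.2), see [5]. No smoothness of the scaling function is needed.

For $J\ge1$ let $I_{2J}:=[0,1)^2\cap2^{-J}\mathbb Z^2$ be the pixel grid. The data vector is $f:=2^{-J}F|_{I_{2J}}$. Starting from $\Gamma^{2J}:=I_{2J}$ and $c^{2J}:=f$, the EPWT proceeds as follows for $j=2J,\dots,1$. One chooses a *path vector*, that is, a bijection $p^j:\mathbb Z/2^j\mathbb Z\to\Gamma^j$, and sets $\Gamma^{j-1}:=\{p^j(2l):0\le l<2^{j-1}\}$. For $x=p^j(2l)$, the points $x_u:=p^j(2l+u)$, $0\le u<L$, form the *window* of $x$, and one computes

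$$c^{j-1}(x):=\sum_uh_u\,c^j(x_u),\qquad d^{j-1}(x):=\sum_ug_u\,c^j(x_u).\tag{2.3}$$

The output consists of $c^0$ and all $d^j(x)$ with $0\le j<2J$ and $x\in\Gamma^j$.

Each level is an orthogonal map. Hence $c^j(x)=\langle f,\varphi^j_x\rangle$ and $d^j(x)=\langle f,\psi_x^j\rangle$ for unit vectors in $\ell^2(I_{2J})$. The vector $\varphi_x^{2J}$ is the coordinate vector at $x$, and

$$\varphi^{j-1}_x=\sum_uh_u\varphi^j_{x_u},\qquad\psi_x^{j-1}=\sum_ug_u\varphi^j_{x_u}.\tag{2.4}$$

For fixed $j$ the $\varphi_x^j$ are orthonormal. By (2.2) and (2.4),

$$\langle1,\varphi_x^j\rangle=2^{J-j/2},\qquad\langle1,\psi_x^j\rangle=0.\tag{2.5}$$

Let $F^{2J}$ be the function with the value $F(x)$ on each pixel square $x+[0,2^{-J})^2$, $x\in I_{2J}$. Let $F_N^{2J}$ be the corresponding function reconstructed from the $N\ge1$ output coefficients of largest modulus. By orthogonality,

$$\epsilon_N:=\|F^{2J}-F_N^{2J}\|^2_{L^2}$$

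is the sum of the squares of the discarded coefficients. In particular, $\epsilon_N\le\|f\|_2^2\le1$.

## 3 Decay of the Wavelet Coefficients for Local Paths

In this section the partition is $s$-regular.

### 3.1 Conditions for the Path Vectors

We put $\rho_j:=2^{-j/2}$ and

$$v_j:=\begin{cases}(2^{-j/2},\,0),&j\text{ even},\\(0,\,2^{-(j-1)/2}),&j\text{ odd}.\end{cases}$$

Then $v_{j-2}=2v_j$ and $|v_j|\le\sqrt2\rho_j$. With $e:=(0,2^{-J})$ we define the lattices and double lattices

$$\Lambda^j:=\mathbb Zv_j+\mathbb Zv_{j-1},\qquad\Lambda_*^j:=\Lambda^j\cup(\Lambda^j+e),\qquad 0\le j\le2J.$$

The union is disjoint, and $\Lambda_*^{2J}=2^{-J}\mathbb Z^2$. We set $\sigma(x):=1$ on the even pixel rows $\Lambda^{2J}$ and $\sigma(x):=-1$ on the odd pixel rows $\Lambda^{2J}+e$. Translation by $\pm v_j$ does not change $\sigma$.

Let $D\ge2$, and let $Z\subset E$ be a set of at most $D$ points. A step from $p^j(l)$ to $p^j(l+1)$ is an *interruption* if it joins two different regions or is longer than $D\rho_j$. We consider three conditions, each at every level $j$.

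**(a) Region and diameter condition.** The path $p^j$ has at most $D$ interruptions.

**(b) Location condition.** Both endpoints of each interruption lie in $Z_{D\rho_j}$.

**(c) Direction condition.** If $x=p^j(l)$ and $\delta(x)>D\rho_j$, then $p^j(l+1)=x+\sigma(x)v_j$.

Condition (a) combines the region and diameter conditions of [15, 16], and it is what we mean by local paths. Conditions (b) and (c) take the place of the path smoothness condition. Near the edges they allow arbitrary turns.

### 3.2 Construction of the Path Vectors

We use a theorem of Sekanina [18] and Karaganis [9]: the vertices of a finite connected graph can be arranged in a cyclic order in which consecutive vertices have graph distance at most three.

**Proposition 3.1** *For each $s$-regular partition there are $D$ and $Z$, independent of $J$, such that for every $J$ there exist path vectors $p^{2J},\dots,p^1$ satisfying* (a), (b) *and* (c).

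**Proof.** Put $A_1:=22A+2$ and $D:=KA_1^2$. Let $Z$ contain one point from each component of each $\partial\Omega_i$, so that $\#Z\le KA\le D$. We proceed by downward induction on $j$ and maintain the property

$$\{x\in\Gamma^j:\delta(x)>20\rho_j\}=\{x\in\Lambda_*^j:\delta(x)>20\rho_j\}.\tag{3.1}$$

It holds for $j=2J$. Assume it for some $j\ge1$, and write $\rho=\rho_j$ and $v=v_j$.

*Step 1: Loops.* The blocks

$$\mathcal B(y):=\{y,\ y+v,\ y+e,\ y+e-v\},\qquad y\in\Lambda^{j-1},$$

partition $\Lambda_*^j$. Every point of $\mathcal B(y)$ is at distance less than $3\rho$ from $y$. Let

$$Y:=\{y\in\Lambda^{j-1}:\delta(y)>24\rho\}.$$

By (3.1), the blocks with $y\in Y$ are contained in $\Gamma^j$, and they cover all points of $\Gamma^j$ with $\delta>27\rho$.

Split $Y$ into maximal progressions $y_0,\dots,y_k$ with difference $2v$. List the blocks of such a progression as the *loop*

$$y_0,\ y_0+v,\ \dots,\ y_k,\ y_k+v,\quad y_k+e,\ y_k+e-v,\ \dots,\ y_0+e,\ y_0+e-v.$$

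A loop has even length and lies in one region, and its steps are shorter than $3\rho$. If its positions are counted from zero, the even positions are occupied exactly by the points $y_t$ and $y_t+e$.

Let $\mathcal R$ be the set of points of $\Gamma^j$ that lie in no loop. Then $\#\mathcal R$ is even and $\delta\le27\rho$ on $\mathcal R$. By (3.1),

$$y\in\Lambda^{j-1},\quad20\rho<\delta(y)\le24\rho\quad\Longrightarrow\quad y\in\mathcal R.\tag{3.2}$$

We call $y_0-2v$ the *anchor* of the loop. Since $|2v|<3\rho$ and the progression is maximal, (3.2) shows that the anchor belongs to $\mathcal R$. It lies in the same region as the loop and within $3\rho$ of both ends of the loop. Different loops have different anchors.

*Step 2: A path through $\mathcal R$.* Suppose first that $22\rho\le1/A$, and put $\mathcal R_i:=\mathcal R\cap\Omega_i$.

Let $w\in\partial\Omega_i$. Apply (G3) with $t=22\rho$, and move the resulting point towards $w$ until $\delta$ first equals $22\rho$. This gives $y\in\Omega_i$ with $\delta(y)=22\rho$ and $|y-w|\le22A\rho$. Every point of the plane is at distance less than $2\rho$ from $\Lambda^{j-1}$. By (3.2), there is therefore a point of $\mathcal R_i$ within $A_1\rho$ of $w$. Conversely, each point of $\mathcal R_i$ is within $27\rho\le A_1\rho$ of $\partial\Omega_i$.

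Join two points of $\mathcal R_i$ by an edge if their distance is at most $2A_1\rho$. A component of $\partial\Omega_i$ is a connected set covered by the finitely many closed disks of radius $A_1\rho$ with centers in $\mathcal R_i$. Hence the centers of the disks that meet it belong to a single component of the graph. It follows that the graph has at most $A$ components, and that each of them contains a point within $A_1\rho$ of $Z$.

Order each graph component cyclically with steps of length at most $6A_1\rho$, and list it starting from such a point. Concatenating these lists over all components and all regions gives an ordering $q(0),q(1),\dots$ of $\mathcal R$. Read cyclically, it has at most $KA$ transitions from the end of one list to the beginning of the next. Their endpoints are within $7A_1\rho$ of $Z$. All other steps stay in one region and have length at most $6A_1\rho$.

If $22\rho>1/A$, let $q$ be any ordering of $\mathcal R$.

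*Step 3: Insertion of the loops.* Insert the loop with anchor $q(l)$ immediately before $q(l)$ if $l$ is even, and immediately after $q(l)$ if $l$ is odd. This defines $p^j$, and every loop starts at an even position.

Each step of $p^j$ lies inside a loop, or joins a loop to its own anchor, or arises from a step of $q$ by moving each endpoint at most $3\rho$ within its region. If $22\rho\le1/A$, then (a) and (b) follow from Step 2, because $D\ge\max\{KA,\,6A_1+6,\,7A_1+3\}$. If $22\rho>1/A$, then $2^j\le D$ and $D\rho>2$, so (a) and (b) hold trivially.

A point $x\in\Gamma^j$ with $\delta(x)>30\rho$ belongs to a block $\mathcal B(y)$ with $y,\,y\pm2v\in Y$. Its successor is then $x+\sigma(x)v$, which proves (c).

Finally, $20\rho_{j-1}>27\rho$. Thus all points of $\Gamma^j$ with $\delta>20\rho_{j-1}$ lie in loops. Since the loops start at even positions, exactly those of them that belong to $\Lambda_*^{j-1}$ are retained in $\Gamma^{j-1}$. This is (3.1) for $j-1$. □

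### 3.3 Estimates for the Wavelet Coefficients

From now on the paths are those of Proposition 3.1, and $R:=3LD$. We shall use that

$$R\rho_j+LD\rho_j\le R\rho_{j-1}.\tag{3.3}$$

**Lemma 3.2** *Let $0\le j<2J$ and $x\in\Gamma^j\cap\Omega_i$.*

(i) *The supports of $\varphi_x^j$ and $\psi_x^j$ lie in $(\{x\}\cup Z)_{R\rho_j}$.*

(ii) *If $\operatorname{dist}(x,Z)>R\rho_j$, both supports lie in $\{x\}_{R\rho_j}\cap\Omega_i$.*

(iii) *If $\delta(x)>R\rho_j$, then $\psi_x^j$ is orthogonal to all bivariate polynomials of degree less than $m$.*

**Proof.** Assertions (i) and (ii) are trivial for the vectors $\varphi_x^{2J}$. We pass from level $j$ to level $j-1$. Let $x\in\Gamma^{j-1}\cap\Omega_i$ have the window $x_0,\dots,x_{L-1}$.

If there is no interruption between $x$ and $x_u$, then $|x_u-x|\le LD\rho_j$. Otherwise (b), applied to the last interruption before $x_u$, gives $\operatorname{dist}(x_u,Z)\le LD\rho_j$. Now (i) follows from (2.4) and (3.3).

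Let $\operatorname{dist}(x,Z)>R\rho_{j-1}$. Then the window has no interruption, since by (b) the first one would force $\operatorname{dist}(x,Z)\le LD\rho_j$. Hence every $x_u$ lies in $\Omega_i$ and within $LD\rho_j$ of $x$, and $\operatorname{dist}(x_u,Z)>R\rho_j$. This gives (ii).

For (iii), let $P$ be a polynomial of degree less than $m$. For $\sigma=\pm1$ define

$$P_\sigma^{2J}:=P,\qquad P_\sigma^{j-1}:=\sum_uh_u\,P_\sigma^j(\cdot+u\sigma v_j).$$

These are polynomials of degree less than $m$. We claim that

$$\langle P,\varphi_x^j\rangle=P^j_{\sigma(x)}(x)\qquad\text{for all }x\in\Gamma^j\text{ with }\delta(x)>R\rho_j.\tag{3.4}$$

This is clear for $j=2J$. Assume it at level $j$, and let $x\in\Gamma^{j-1}$ with $\delta(x)>R\rho_{j-1}$ and $\sigma=\sigma(x)$. By (3.3), the points $x+u\sigma v_j$, $0\le u<L$, all satisfy $\delta>R\rho_j$. By (c), they form the window of $x$. They have the same sign $\sigma$, so (2.4) gives (3.4) at level $j-1$, and also

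$$\langle P,\psi_x^{j-1}\rangle=\sum_ug_u\,P_\sigma^j(x+u\sigma v_j).$$

The last sum vanishes by (2.2). □

The polynomials $P_1^j$ and $P_{-1}^j$ differ in general. The proof works because no window far from the edges meets both lattices.

We now divide $\Gamma^j$ into three sets:

$$\Gamma^j_{\rm int}:=\Gamma^j\setminus E_{R\rho_j},\qquad\Gamma^j_{\rm edge}:=\Gamma^j\cap(E_{R\rho_j}\setminus Z_{R\rho_j}),\qquad\Gamma^j_{\rm exc}:=\Gamma^j\cap Z_{R\rho_j}.$$

**Theorem 3.3** *Let the partition be $s$-regular, let $F\in\mathcal F^\alpha$, and use the paths of Proposition 3.1. For $0\le j<2J$ we have*

$$\begin{aligned}
\#\Gamma^j_{\rm int}&\le2^j,&|d^j(x)|&\le C\,2^{-j(\alpha+1)/2}&&\text{for }x\in\Gamma^j_{\rm int},\\
\#\Gamma^j_{\rm edge}&\le C\,2^{js/2},&|d^j(x)|&\le C\,2^{-j(\min\{\alpha,1\}+1)/2}&&\text{for }x\in\Gamma^j_{\rm edge},\\
\#\Gamma^j_{\rm exc}&\le C,&|d^j(x)|&\le C\,2^{-j/2}&&\text{for }x\in\Gamma^j_{\rm exc}.
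\end{aligned}$$

**Proof.** For $U\subset\mathbb R^2$ put $V:=(U\cup Z)_{R\rho_j}$. By Lemma 3.2(i) and (2.5), we have $\langle\chi_V,\varphi_x^j\rangle=2^{J-j/2}$ for all $x\in\Gamma^j\cap U$. Bessel's inequality gives

$$2^{2J-j}\,\#(\Gamma^j\cap U)\le\#(I_{2J}\cap V)\le2^{2J}\,|V_{2\rho_j}|.$$

The choices $U=E_{R\rho_j}$, together with (G1), and $U=Z_{R\rho_j}$ prove the bounds on $\#\Gamma^j_{\rm edge}$ and $\#\Gamma^j_{\rm exc}$.

By Lemma 3.2(i), the support of $\psi_x^j$ contains at most $C2^{2J}\rho_j^2$ pixels. If $P$ is orthogonal to $\psi_x^j$, the Cauchy–Schwarz inequality yields

$$|d^j(x)|=2^{-J}|\langle F-P,\psi_x^j\rangle|\le C\rho_j\max_{\operatorname{supp}\psi_x^j}|F-P|.$$

For $x\in\Gamma^j_{\rm exc}$ take $P=0$. For $x\in\Gamma^j_{\rm edge}$ take the constant $P=F(x)$ and use (2.5) and Lemma 3.2(ii). For $x\in\Gamma^j_{\rm int}$ take the Taylor polynomial at $x$ and use (2.1) and Lemma 3.2(ii), (iii). □

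## 4 N-term Approximation with Local Paths

### 4.1 The Upper Bound

We can now state the first main result.

**Theorem 4.1** *Let the partition be $s$-regular, and let the filter satisfy (2.2). The path vectors of Proposition 3.1, which depend only on the partition and on $J$, give*

$$\epsilon_N\le C\,\big(N^{-\alpha}+N^{1-4/s}\big)\tag{4.1}$$

*for all $F\in\mathcal F^\alpha$ and all $J,N\ge1$. There is a constant $C_0$ such that the second term can be omitted for $N\ge C_02^{sJ}$. In particular, for Lipschitz regions,*

$$\epsilon_N\le C\,N^{-\min\{\alpha,3\}}.$$

**Proof.** Let $\alpha>1$ and $M\ge1$. We keep $c^0$ and the coefficients indexed by

$$\Gamma^j_{\rm int}\ \text{ for }2^j\le M,\qquad\Gamma^j_{\rm edge}\ \text{ for }2^{js/2}\le M,\qquad\Gamma^j_{\rm exc}\ \text{ for }j\le M.$$

By Theorem 3.3, these are at most $C_0M$ coefficients. The squares of the others sum to at most

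$$C\sum_{2^j>M}2^{-j\alpha}+C\sum_{\substack{j<2J\\2^{js/2}>M}}2^{js/2-2j}+C\sum_{j>M}2^{-j}\le C\big(M^{-\alpha}+M^{1-4/s}\big).$$

The middle sum is empty if $M\ge2^{sJ}$. For $N\ge C_0$ we take $M=N/C_0$, and for $N<C_0$ we use $\epsilon_N\le1$.

If $\alpha\le1$, the coefficients on $\Gamma^j_{\rm edge}$ obey the same bound as those on $\Gamma^j_{\rm int}$. We treat the two sets together, and the middle sum does not occur. □

The optimal rate thus holds for $\alpha\le4/s-1$. For example, piecewise $C^2$ functions have the rate $N^{-2}$ whenever $s\le4/3$, which includes the Koch snowflake.

**Corollary 4.2** *Under the assumptions of Theorem 4.1, and for $\alpha\ge1$,*

$$\|F-F_N^{2J}\|_{L^2}^2\le C\,\big(N^{-\alpha}+N^{1-4/s}+2^{-(2-s)J}\big).$$

**Proof.** By (G1), the pixel squares that meet $E$ have total area at most $C2^{-(2-s)J}$. On all other pixel squares we have $|F-F^{2J}|\le C2^{-J}$. Now apply (4.1). □

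### 4.2 Sharpness of the Exponent Three

For $s=1$, the term $N^{-3}$ in (4.1) comes from the turns of the paths. We show that it cannot be avoided. Call a filter *incommensurable* if $(h_u)$, or equivalently $(g_u)$, is not a real multiple of a rational vector.

**Lemma 4.3** *Every real Daubechies filter of order $r\ge2$ is incommensurable.*

**Proof.** By [5, Chapter 6], we have $2^{-1/2}\sum_uh_uz^u=\big(\frac{1+z}2\big)^r\mathcal L(z)$, where $\mathcal L$ is a real polynomial with $\mathcal L(1)=1$ and

$$|\mathcal L(e^{i\xi})|^2=\sum_{k=0}^{r-1}\binom{r-1+k}{k}\sin^{2k}\frac\xi2.$$

If $(h_u)$ were a multiple of a rational vector, then $\mathcal L$ would have rational coefficients. Hence $\mathcal L(-1)^2=\binom{2r-1}{r}$ would be a perfect square. By Bertrand's postulate there is a prime strictly between $r$ and $2r$. It divides $\binom{2r-1}r$ exactly once, a contradiction. □

**Theorem 4.4** *Let the filter satisfy (2.2) and be incommensurable, let $D\in\mathbb N$, and let $F(x_1,x_2)=x_1$. There are $c>0$ and $J_0$, depending only on the filter and on $D$, with the following property. If $J\ge J_0$ and $p^{2J}$ has at most $c2^J$ steps longer than $D2^{-J}$, then*

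$$\epsilon_N\ge c\,2^{-3J}\qquad\text{for all }N\le c\,2^J,$$

*whatever the paths at the other levels are. In particular, for no $\beta>3$ can local paths give $\epsilon_N\le CN^{-\beta}$ for all $N$ and $J$.*

**Proof.** Put $n:=2^J$, and let $X_l$ be $n$ times the first coordinate of $p^{2J}(l)$. The sequence $(X_l)_{l=0}^{n^2-1}$ takes each of the values $0,\dots,n-1$ exactly $n$ times. The wavelet coefficients of the first step are

$$d_t=n^{-2}\sum_ug_uX_{2t+u},\qquad0\le t<n^2/2.$$

Call $t$ *clean* if $2t+L\le n^2$ and all steps in its window have length at most $D/n$. Since $\sum_ug_u=0$, the number $n^2d_t$ for clean $t$ depends only on $L-1$ integer increments of modulus at most $D$. Thus there is $c_1>0$ such that for clean $t$ either $d_t=0$ or $|d_t|\ge c_1n^{-2}$.

*Step 1: Two independent rational relations.* Write $g=\sum_k\theta_kg^{(k)}$ with nonzero rational vectors $g^{(k)}$ and with real numbers $\theta_k$ that are linearly independent over $\mathbb Q$. Define

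$$G_0(z):=\sum_tg_{2t}z^t,\qquad G_1(z):=\sum_tg_{2t+1}z^t,$$

and define $G_0^{(k)},G_1^{(k)}$ from $g^{(k)}$ in the same way. By (2.2),

$$G_0(z)G_0(1/z)+G_1(z)G_1(1/z)=1,$$

so $G_0$ and $G_1$ have no common zero in $\mathbb C\setminus\{0\}$. We claim that

$$\Delta:=G_0^{(1)}G_1^{(k)}-G_0^{(k)}G_1^{(1)}\ne0\qquad\text{for some }k.$$

Otherwise $G_0^{(1)}G_1=G_0G_1^{(1)}$. Dividing $G_0^{(1)}$ and $G_1^{(1)}$ by their greatest common divisor gives coprime rational polynomials $H_0,H_1$, and then $(G_0,G_1)=Q\cdot(H_0,H_1)$ for a real polynomial $Q$. Since $Q$ has no zero in $\mathbb C\setminus\{0\}$, it is a monomial. Then $g$ is a multiple of a rational vector, contrary to the assumption.

*Step 2: Runs of vanishing coefficients are short.* Suppose that all $t\in[t_0,t_1]$ are clean and have $d_t=0$. Since the $X_l$ are integers, $\sum_ug_u^{(k)}X_{2t+u}=0$ for all $k$ and all these $t$. With $Y_t:=X_{2t}$, $Y_t':=X_{2t+1}$ and the forward shift $\tau$, this reads

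$$G_0^{(k)}(\tau)Y+G_1^{(k)}(\tau)Y'=0\qquad\text{on }[t_0,t_1].$$

Eliminating $Y'$ gives $\Delta(\tau)Y=0$ on $[t_0,t_1-L/2+1]$. The increments $U_t:=Y_{t+1}-Y_t$ therefore satisfy $\Delta(\tau)U=0$ on $[t_0,t_1-L/2]$.

Since $\Delta\neq0$ has degree at most $L-2$, each $U_t$ with $t_0+L\le t\le t_1-L$ is a fixed function of $U_{t-L},\dots,U_{t-1}$. An incommensurable filter has $L\ge4$, so $U_t$ is an integer of modulus at most $2D$ for $t\in[t_0,t_1]$. Hence there are at most $B:=(4D+1)^L$ possible blocks of $L$ consecutive increments.

If $t_1-t_0>B+2L$, one of these blocks repeats. So there are $t_2\in[t_0,t_0+B]$ and $1\le b\le B$ such that $U$ has period $b$ on $[t_2,t_1-L]$. The values $Y_{t_2+kb}$ with $k\ge0$ and $t_2+kb\le t_1-L$ then form an arithmetic progression. If its difference is nonzero, it has at most $n$ terms because $0\le Y_t<n$. If its difference is zero, it has at most $n$ terms because each value occurs only $n$ times. In all cases,

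$$t_1-t_0\le(n+1)B+2L.$$

*Step 3: Counting.* Put $C_1:=2B+2L+2$. By Step 2, among any $C_1n$ consecutive indices there is one that is not clean or has $|d_t|\ge c_1n^{-2}$. For large $n$ this gives at least $n/(4C_1)$ such indices. At most $L(cn+1)$ indices are not clean. For small $c$ and large $n$, at least $n/(8C_1)$ coefficients therefore have modulus at least $c_1n^{-2}$. If $N\le n/(16C_1)$, then

$$\epsilon_N\ge\frac{n}{16C_1}\,c_1^2\,n^{-4}.$$

This is the first assertion, after decreasing $c$ if necessary. For the second, take $N=\lfloor c2^J\rfloor$ and let $J\to\infty$. □

**Remark.** A multiple of the function $x_1$ belongs to $\mathcal F^\alpha$ for every $\alpha$ and every partition. Hence, for Lipschitz regions, incommensurable filters and $\alpha\ge3$, the exponent $3$ in Theorem 4.1 is the best that local paths can achieve uniformly in $J$. This does not contradict [15], where the transform is applied to resampled values. We do not claim that the exponent $4/s-1$ is sharp for $s>1$.

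## 5 N-term Approximation of Arbitrary Order

We now drop the diameter condition and let the paths depend on $N$. Throughout this section $\alpha\ge1$ and $n:=2^J$.

We say that the partition is *composed of smooth patches* if $[0,1]^2$ is a finite union of sets $\Theta_\nu([0,1]^2)$ with disjoint interiors, where each $\Theta_\nu$ is a $C^{m+1}$-diffeomorphism on a neighborhood of $[0,1]^2$ and the interior of each patch lies in a single region. A triangle splits into three convex quadrilaterals. Hence this holds whenever the regions can be triangulated by smooth curved triangles, for instance if they are polygonal or are separated by disjoint smooth closed curves inside the square.

### 5.1 An Area Preserving Parametrization

**Lemma 5.1** *Let the partition be composed of smooth patches, and let $\eta:=1/(4m)$. There are a finite set $S\subset[0,1]$ containing $0$ and $1$, and a map $\Phi:\mathbb R\times[0,1]\to[0,1)^2$ that is 1-periodic in its first variable, with the following properties.*

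(i) *Up to null sets, $\Phi$ is an area preserving bijection of $[0,1)^2$.*

(ii) *For each component $T$ of $[0,1]\setminus S$, the set $\Phi(\mathbb R\times T)$ lies in a single region.*

(iii) *For $t\notin S$ the map $\Phi$ is of class $C^m$, and with $\lambda(t):=\operatorname{dist}(t,S)$,*

$$|\partial_\theta^a\partial_t^b\Phi(\theta,t)|\le C\,\lambda(t)^{-a\eta-b}\qquad\text{for }1\le a+b\le m.$$

**Proof.** We first make the Jacobians of the patches constant by the triangular rearrangement of Knothe [11]. Let $w$ be $|\det D\Theta_\nu|$, normalized to have integral one over the square. The map

$$\kappa(x_1,x_2):=\left(\int_0^{x_1}\!\!\int_0^1w(y_1,y_2)\,dy_2\,dy_1,\ \ \frac{\int_0^{x_2}w(x_1,y_2)\,dy_2}{\int_0^1w(x_1,y_2)\,dy_2}\right)$$

is a $C^m$-diffeomorphism of $[0,1]^2$ with Jacobian $w$. Thus $\tilde\Theta_\nu:=\Theta_\nu\circ\kappa^{-1}$ is of class $C^m$ and has constant Jacobian.

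Let $\mathcal N$ be the standard normal distribution function. For $0<u<1$ put $r(u):=\sqrt{-2\ln u}$ and

$$\Xi(\theta,u):=\big(\mathcal N(r(u)\cos2\pi\theta),\ \mathcal N(r(u)\sin2\pi\theta)\big).$$

The inner map sends the uniform distribution on $[0,1)\times(0,1)$ to the standard Gaussian distribution in the plane [2]. Hence $\Xi$ is an area preserving bijection from $[0,1)\times(0,1)$ onto the open unit square without its center.

With $u_*:=\min\{u,1-u\}$ we have $r(u)\le Cu_*^{-\eta}$ and $|r^{(b)}(u)|\le Cu_*^{-b}$ for $1\le b\le m$. All derivatives of $\mathcal N$ are bounded. The chain rule therefore gives $|\partial_\theta^a\partial_u^b\Xi|\le Cu_*^{-a\eta-b}$ for $a+b\le m$.

Divide $[0,1]$ at points $0=t_0<t_1<\dots$ so that $t_\nu-t_{\nu-1}$ is the area of the $\nu$-th patch, and let $S$ be the set of division points, including $1$. Define

$$\Phi(\theta,t):=\tilde\Theta_\nu\Big(\Xi\Big(\theta,\frac{t-t_{\nu-1}}{t_\nu-t_{\nu-1}}\Big)\Big)\qquad\text{for }t_{\nu-1}<t<t_\nu,$$

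and $\Phi(\theta,t):=(0,0)$ for $t\in S$. Then (i) and (ii) hold by construction, and (iii) follows from the chain rule. □

**Lemma 5.2** *Let $\gamma$ be a $C^m$ curve in $\Omega_i$, defined on an interval $T$ of length $|T|$, with $|\gamma^{(k)}|\le C'\omega^k$ for $1\le k\le m$. For $F\in\mathcal F^\alpha$ there is a univariate polynomial $P$ of degree less than $m$ with*

$$|F\circ\gamma-P|\le C\,(\omega|T|)^\alpha\quad\text{on }T,$$

*where $C$ also depends on $C'$.*

**Proof.** If $\omega|T|\ge1$, take $P=0$. Otherwise let $Q$ be the Taylor polynomial of $F_i$ at a point of the curve. By (2.1), $|F\circ\gamma-Q\circ\gamma|\le C(\omega|T|)^\alpha$. The chain rule gives $|(Q\circ\gamma)^{(m)}|\le C\omega^m$. So $Q\circ\gamma$ differs from its own Taylor polynomial of degree $m-1$ by at most $C(\omega|T|)^m\le C(\omega|T|)^\alpha$. □

### 5.2 The EPWT along a Spiral

We consider the spiral and the nodes

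$$\gamma(t):=\Phi(nt,t),\qquad z_l:=\gamma(l/n^2),\quad0\le l<n^2.$$

For $l=a+nb$ with $0\le a,b<n$, let $Q_l:=\frac1n\big([a,a+1)\times[b,b+1)\big)$. Then $z_l\in\Phi(Q_l)$. Thus the square is divided, up to null sets, into $n^2$ cells of equal area, and one node is taken from each cell. The nodes depend neither on $F$ nor on $N$. We put $\tilde f(l):=n^{-1}F(z_l)$.

For $M=2^\mu$ with $0\le\mu<J$ we define an EPWT $W_M$ on vectors of length $n^2$. It starts with the natural order $l=0,1,\dots$ and keeps the inherited order $p^{j-1}(l)=p^j(2l)$ at every level but one. At level $J+\mu$, where $Mn$ entries remain, the entry in position $a+Mb$ is moved to position $an+b$, for $0\le a<M$ and $0\le b<n$. In other words, $W_M$ follows the spiral until $M$ points per revolution are left, and then it continues along the $M$ transversal lines.

**Theorem 5.3** *Let the partition be composed of smooth patches, let $\alpha\ge1$, and let the filter satisfy (2.2). For all $J,N\ge1$ there is an $M$ such that, for every $F\in\mathcal F^\alpha$, the squares of all but the $N$ largest entries of $W_M\tilde f$ sum to at most $CN^{-\alpha}$.*

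**Proof.** We use the following consequence of (2.2) and (2.3). Suppose that $k$ levels of the transform are applied in the inherited order. Then the $l$-th low-pass coefficient and the $l$-th wavelet coefficient are inner products of the input with unit vectors supported in the cyclic index interval $2^k[l,l+L)$. The low-pass weights for different $l$ are translates of each other. If the interval does not wrap around, the wavelet vector annihilates polynomials of degree less than $m$.

*Step 1: A comparison sequence.* For $j\ge0$ and $0\le l<2^j$ put

$$T_{j,l}:=2^{-j}[l,\,l+2L+1],\qquad k(j,l):=\lfloor2^j\operatorname{dist}(T_{j,l},S)\rfloor\in[0,2^j].$$

For fixed $j$, each value $k$ occurs for at most $C$ indices $l$. If $k=k(j,l)\ge1$, then $T_{j,l}\subset(0,1)\setminus S$ and $\lambda\ge k2^{-j}$ on $T_{j,l}$.

Let $w_{j,k}:=2^{-j}(1+k)^{-2\alpha}$ for $j\ge0$ and $0\le k\le2^j$. For $0<y\le1$,

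$$\#\{(j,k):w_{j,k}>y\}\le\sum_{j\ge0}\min\big\{2^{j+1},\,(2^jy)^{-1/(2\alpha)}\big\}\le C\,y^{-1/(2\alpha+1)},$$

as one sees by splitting the sum at $2^j=y^{-1/(2\alpha+1)}$. Hence the $i$-th largest of the $w_{j,k}$ is at most $Ci^{-2\alpha-1}$. If $\mathcal K$ is a set of $M$ pairs with the largest values, then

$$\sum_{(j,k)\notin\mathcal K}w_{j,k}\le C\,M^{-2\alpha}.\tag{5.1}$$

*Step 2: The levels along the spiral.* Let $J+\mu\le j<2J$, let $d^j_l$ be the $l$-th wavelet coefficient at level $j$, and let $k=k(j,l)$. This coefficient involves at most $L2^{2J-j}$ samples, so $|d_l^j|^2\le C2^{-j}$.

If $k\ge1$, the parameters of these samples lie in $T_{j,l}$. By Lemma 5.1, we can apply Lemma 5.2 to $\gamma$ on $T_{j,l}$ with

$$\omega=n\,(k2^{-j})^{-\eta}+2^j/k.$$

Since $2\alpha\eta\le1/2$, the Cauchy–Schwarz inequality gives

$$|d_l^j|^2\le C\,2^{-j}(2^{-j}\omega)^{2\alpha}\le C\,2^{2\alpha(J-j)}\,2^{-j}(k2^{-j})^{-1/2}+C\,w_{j,k}.$$

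For $k=0$ we have $|d_l^j|^2\le Cw_{j,0}$.

Now $\sum_{k=1}^{2^j}2^{-j}(k2^{-j})^{-1/2}\le2$ and $\sum_{j\ge J+\mu}2^{2\alpha(J-j)}\le CM^{-2\alpha}$. We keep the at most $CM$ coefficients with $(j,k(j,l))\in\mathcal K$. By (5.1), the squares of the others sum to at most $CM^{-2\alpha}$.

*Step 3: The transversal levels.* Before the reordering, the low-pass entry in position $a+Mb$ at level $J+\mu$ is

$$c_{a,b}=\frac1n\sum_{0\le u<Ln/M}\phi_u\,F\big(\gamma(b/n+\xi_{a,u})\big),\qquad\xi_{a,u}:=\frac a{Mn}+\frac u{n^2}\in\Big[0,\frac{L+1}n\Big].$$

Here the argument of $\gamma$ is taken modulo one, and the weights $\phi_u$ do not depend on $a$ or $b$. They satisfy $\sum_u|\phi_u|\le(Ln/M)^{1/2}$, so $|c_{a,b}|\le C(Mn)^{-1/2}$. As long as $b/n+\xi_{a,u}<1$, the periodicity of $\Phi$ gives

$$\gamma(b/n+\xi_{a,u})=\Phi(n\xi_{a,u},\ b/n+\xi_{a,u}).\tag{5.2}$$

The first argument on the right is independent of $b$.

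Let $0\le j<J$, $0\le a<M$ and $0\le l<2^j$, and put $k=k(j,l)$. Consider the wavelet coefficient $d$ with number $a2^j+l$ at level $\mu+j$. It involves the reordered entries in the positions $an+2^{J-j}[l,l+L)$. Hence $|d|^2\le CM^{-1}2^{-j}$.

If $k\ge1$, these entries are the $c_{a,b}$ with $b/n\in2^{-j}[l,l+L)$, and all parameters $b/n+\xi_{a,u}$ lie in $T_{j,l}$. For each $u$, apply Lemma 5.2 to the curve $t\mapsto\Phi(n\xi_{a,u},t)$ on $T_{j,l}$ with $\omega=2^j/k$. By (5.2), the entries $c_{a,b}$ differ from a polynomial in $b$ of degree less than $m$ by at most $C(Mn)^{-1/2}k^{-\alpha}$. For all $k\ge0$ we therefore obtain

$$|d|^2\le C\,M^{-1}w_{j,k}.$$

For each of the $M$ values of $a$, we keep the coefficients with $(j,k(j,l))\in\mathcal K$. These are at most $CM^2$ coefficients, and by (5.1) the squares of the others sum to at most $CM^{-2\alpha}$. We also keep the $M$ output coefficients computed from the low-pass vector at level $\mu$.

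*Step 4: Choice of $M$.* We have kept at most $C_2M^2$ coefficients, for some constant $C_2\ge1$, with squared error at most $CM^{-2\alpha}$. If $C_2\le N<n^2$, let $M$ be the largest power of two with $C_2M^2\le N$. Then $M<n$ and $M^{-2\alpha}\le CN^{-\alpha}$. The cases $N<C_2$ and $N\ge n^2$ are trivial. □

### 5.3 Return to the Pixel Grid

It remains to replace the nodes by pixels. We approximate an area preserving map by a permutation, an idea that goes back to Lax [12]. The tool is Birkhoff's theorem [1], which states that every doubly stochastic matrix is a convex combination of permutation matrices.

**Theorem 5.4** *Let the partition be composed of smooth patches, let $\alpha\ge1$, and let the filter satisfy (2.2). For all $J,N\ge1$ there are path vectors on the pixel grid, independent of $F$, such that every $F\in\mathcal F^\alpha$ satisfies*

$$\epsilon_N\le C\,(N^{-\alpha}+2^{-J})\qquad\text{and}\qquad\|F-F_N^{2J}\|_{L^2}^2\le C\,(N^{-\alpha}+2^{-J}).$$

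**Proof.** Put $d_\Omega(x,y):=|x-y|$ if $x$ and $y$ lie in the same region, and $d_\Omega(x,y):=2$ otherwise. This is a metric on $[0,1)^2$, and $|F(x)-F(y)|\le Cd_\Omega(x,y)$ for $F\in\mathcal F^\alpha$.

Let $P_x$ be the pixel square of $x\in I_{2J}$. At most $Cn$ pixel squares meet the boundary of a patch, and each of the others lies in one region. Therefore

$$\sum_{x\in I_{2J}}\int_{P_x}d_\Omega(x,y)^2\,dy\le\frac Cn.\tag{5.3}$$

Next consider the row of cells $Q_{a+nb}$ with fixed $b$, and let $k:=\lfloor n\operatorname{dist}([\frac bn,\frac{b+1}n],S)\rfloor$. Each value of $k$ occurs for at most $C$ rows, and each row has area $1/n$. If $k\ge1$, Lemma 5.1 shows that $\Phi(Q_{a+nb})$ lies in one region and has diameter at most $C/k$. Hence

$$\sum_l\int_{Q_l}d_\Omega(\Phi(\zeta),z_l)^2\,d\zeta\le\frac Cn\Big(1+\sum_{k\ge1}k^{-2}\Big)\le\frac Cn.\tag{5.4}$$

By Lemma 5.1(i), the matrix with entries $\beta_{x,l}:=n^2\,|Q_l\cap\Phi^{-1}(P_x)|$ is doubly stochastic. For $\zeta\in Q_l\cap\Phi^{-1}(P_x)$ we have

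$$d_\Omega(x,z_l)^2\le2d_\Omega(x,\Phi(\zeta))^2+2d_\Omega(\Phi(\zeta),z_l)^2.$$

Integrating and using (5.3) and (5.4), we obtain

$$n^{-2}\sum_{x,l}\beta_{x,l}\,d_\Omega(x,z_l)^2\le\frac Cn.$$

The left-hand side is linear in the matrix. By Birkhoff's theorem, there is a bijection $\pi:\{0,\dots,n^2-1\}\to I_{2J}$ with $n^{-2}\sum_ld_\Omega(\pi(l),z_l)^2\le C/n$. It does not depend on $F$, and it satisfies

$$\|f\circ\pi-\tilde f\|_2^2\le\frac Cn.$$

Take $p^{2J}:=\pi$, and order the further levels as in the transform $W_M$ of Theorem 5.3. The EPWT of $f$ is then $W_M(f\circ\pi)$. Since $W_M$ is orthogonal, and since the distance to the set of $N$-sparse vectors is a 1-Lipschitz function, Theorem 5.3 gives

$$\epsilon_N^{1/2}\le CN^{-\alpha/2}+Cn^{-1/2}.$$

This is the first estimate. The second follows because (5.3) implies $\|F-F^{2J}\|_{L^2}^2\le C/n$. □

**Remark.** In particular, for every $\varepsilon>0$ and all sufficiently large $J$ we have $\|F-F_N^{2J}\|_{L^2}^2\le CN^{-\alpha}+\varepsilon$. This is the conclusion of [15, Corollary 4.2], now for the actual EPWT and without hypotheses on the paths. The term $2^{-J}$ has the same order as the bound (5.3) for the error of the pixel image itself. We do not know whether nonlocal paths can remove it from the estimate for $\epsilon_N$ when $\alpha>3$.
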